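\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Price of Parameter Convergence\\ in Smooth Time-Invariant Adaptive Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karafyllis, Aslanidis and Krstic obtained exponential KL estimates with smooth, time-invariant adaptive controllers when the parameter lies in a prescribed ball. They proposed making the estimate converge to the true parameter as well. We determine what this costs for finite-dimensional controllers and regressors that vanish at the origin. For every smooth controller and all but countably many parameter values, the solutions that converge to an equilibrium, identify the parameter and regulate the plant exponentially start in a set of measure zero. For the same values, if the plant and the controller are analytic and the convergent identifying solutions have positive measure, then every KL estimate is bounded below by a negative power of time. Both bounds are sharp. For strict feedback plants whose regressors are linearly independent to finite order, and parameters in a prescribed ball, we obtain convergence and identification from almost every initial state, together with a global KL estimate of any subexponential rate. For analytic plants, analytic controllers reach every polynomial rate. Every exponential rate is reached if the controller state is only required to be bounded.
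\end{abstract}

\section{Introduction}

An adaptive regulator learns from the signal that it is trying to remove. If the regressor vanishes at the set point, there is no Persistence of Excitation (PE), and the classical designs of \cite{KKK} converge to an equilibrium at which the estimate is in general wrong (see \cite{Kr}). Karafyllis, Aslanidis and Krstic \cite{KAK} strengthened these designs so that the state of a strict feedback plant obeys an exponential KL estimate whenever $|\theta|\le\sqrt r$, with $r$ chosen by the designer. Their controllers are smooth, time-invariant and finite-dimensional, and the estimate holds from every initial state of plant and controller. They conclude by proposing convergence to the true parameter as the next goal. Several ways of identifying without PE are known:
\begin{enumerate}
\item[i)] The data of an initial transient can be stored \cite{Ch}, or used to generate a new regressor \cite{BYOA,ORA}. The memory or the filters must be initialized correctly. A simulation in \cite{BYOA} shows a lasting error after a parameter jump.
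\item[ii)] Event-triggered least squares \cite{KK} combines identification with regulation estimates by means of a hybrid controller.
\item[iii)] For a scalar plant, the controller of \cite{KKA} uses delayed measurements and identifies exactly once the excitation exceeds a threshold. It is infinite-dimensional.
\item[iv)] A probing signal of slowly diminishing amplitude can be added to the input \cite{CG}. The recent work \cite{OG} ties this amplitude to the least-squares covariance and studies the resulting trade-off.
\end{enumerate}
These works analyze particular algorithms. We are not aware of an earlier bound on the decay rate that parameter convergence imposes on \emph{all} smooth, time-invariant, finite-dimensional controllers.

Here we prove such bounds and attain them. Consider an analytic strict feedback plant whose regressors are linearly independent and vanish at the origin. For every $\theta$ in a ball, we ask for a global KL estimate and for identification from almost every initial state. The outcome is as follows.
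\begin{center}
\begin{tabular}{lll}
\hline
Controller & Attainable rates & Impossible rates\\
\hline
analytic, convergent state & every polynomial rate & every faster rate\\
$C^\infty$, convergent state & every subexponential rate & every exponential rate\\
analytic, bounded state & every exponential rate & \\
\hline
\end{tabular}
\end{center}
Thus the exponential estimate of \cite{KAK} can be combined with identification in this sense only by a controller that never comes to rest. The impossibility results need no triangular structure and no bound on the controller dimension. We also prove a version for exactly initialized controllers whose parameter undergoes a transient variation.

Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:des} the designs. Section~\ref{sec:ex} treats two examples, including the jet engine model used in \cite{KAK}. All proofs are collected in Section~\ref{sec:pf}.

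\section*{Notation and notions}

We write $|x|$ for the Euclidean norm (the Frobenius norm for matrices), $x'$ for the transpose and $e_n=(0,\dots,0,1)'$. Smooth means $C^\infty$, analytic means real analytic, and $\C$ is identified with $\R^2$. A null set has Lebesgue measure zero. The letter $C$ denotes positive constants that may change from line to line.

We study the plant and controller
\begin{align}
\dot x&=f(x)+g(x)u+\Phi(x)\theta, && x\in\R^n,\ u\in\R,\ \theta\in\R^p, \label{plant}\\
\dot z&=w(x,z),\qquad u=k(x,z), && z\in\R^m, \label{ctrl}
\end{align}
where $f,g,\Phi,w,k$ are smooth, $f(0)=0$ and $\Phi(0)=0$. The controller reports the estimate $h(x,z)\in\R^p$, where $h$ is continuous. The maps $w,k,h$ do not depend on $\theta$. The closed loop is written $\dot\xi=F(\xi,\theta)$, with $\xi=(x,z)\in\R^N$. As in \cite{KAK}, a KL estimate is a bound
\begin{equation}\label{KL}
|x(t)|\le\sigma(|\xi(0)|,t)\quad\text{for all } t\ge0,\ \xi(0)\in\R^N,
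\end{equation}
with $\sigma\in KL$. The function $\sigma$ may depend on $\theta$.

\begin{defin}[\textbf{Types of solutions}]
A closed-loop solution defined for all $t\ge0$ is
\begin{enumerate}
\item[i)] \emph{identifying} if $x(t)\to0$ and $h(\xi(t))\to\theta$;
\item[ii)] \emph{settling} if $\xi(t)$ has a limit in $\R^N$;
\item[iii)] \emph{exponentially regulated} if $x(t)=O(e^{-\omega t})$ for some $\omega>0$, which may depend on the solution.
\end{enumerate}
The measure of a set of solutions is the measure of the set of their initial states.
\end{defin}

We use two classical facts about an equilibrium of a smooth vector field (see \cite[Chapter 5]{SSTC}).
\begin{enumerate}
\item[(F1)] All forward orbits that stay in a sufficiently small neighbourhood lie on a $C^1$ graph over the center-stable subspace.
\item[(F2)] If no eigenvalue has positive real part, then there are local coordinates $(c,s)$, of any prescribed finite smoothness, in which the system reads $\dot c=G(c)$, $\dot s=B(c,s)s$. Here $DG(0)$ has its spectrum on the imaginary axis and $B(0,0)$ is Hurwitz.
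\end{enumerate}
We also use the Landau--Kolmogorov inequality for the supremum norm on an interval of fixed length:
\begin{equation}\label{LK}
\|y^{(j)}\|\le C\big(\|y\|+\|y\|^{1/2}\|y^{(2j)}\|^{1/2}\big).
\end{equation}

\section{Systems with a vanishing regressor}\label{sec:low}

Let $E$ be the set of closed-loop equilibria with $x=0$. Since $\Phi(0)=0$, this set is the same for all $\theta$. Fix $\xi^*\in E$, $\theta^*\in\R^p$ and $\omega>0$. A \emph{datum} is a pair $\pi=(\xi(0),\theta(\cdot))$ with $\theta(\cdot)$ bounded and continuous, and data carry the supremum norm. Given open neighbourhoods $U$ of $\xi^*$ and $W$ of $\theta^*$, we call a datum \emph{admissible} if
\[
\xi(t)\in U,\qquad \theta(t)\in W,\qquad |x(t)|\le e^{-\omega t}\qquad\text{for all }t\ge0 .
\]
The following lemma assigns to each admissible datum a finite-dimensional asymptotic phase $\Pi$, which determines the long-run estimate.

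\begin{lem}\label{lem:phase}
Suppose that $D_\xi F(\xi^*,\theta^*)$ has no eigenvalue with positive real part, and let $\delta=\omega/20$. There exist $U$, $W$, $C$, coordinates $(c,s)\in\R^{n_c}\times\R^{N-n_c}$ of class $C^3$ near $\overline U$, and $\R^{n_c}$-valued maps $\Pi_j$, $j=0,1,\dots$, where $\Pi_j(\pi)$ depends only on $\xi(j)$, such that for all admissible $\pi,\bar\pi$:
\begin{enumerate}
\item[(a)] $\Pi_j$ and $\Pi_{j+1}$ are $C^2$ on the ball of radius $C^{-1}e^{-\delta j}$ about $\pi$, with first and second derivatives bounded by $Ce^{4\delta j}$;
\item[(b)] $|\Pi_{j+1}(\pi)-\Pi_j(\pi)|\le Ce^{-19\delta j}$, so that $\Pi(\pi):=\lim_j\Pi_j(\pi)$ exists;
\item[(c)] $|\partial_{c(0)}\Pi_j(\pi)v|\ge C^{-1}e^{-2\delta j}|v|$ for all $v\in\R^{n_c}$;
\item[(d)] if $\Pi(\pi)=\Pi(\bar\pi)$, then $h(\xi(t))-h(\bar\xi(t))\to0$.
\end{enumerate}
\end{lem}

By (d), identifying solutions with different parameters have different phases. We will show that a set of solutions of positive measure occupies a set of phases of positive measure. There is room for only countably many disjoint sets of this kind, which gives our first result.

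\begin{thm}\label{thm:smooth}
For every plant \eqref{plant} and controller \eqref{ctrl} there is an at most countable set $\Theta_0\subset\R^p$ such that the following hold for $\theta\notin\Theta_0$.
\begin{enumerate}
\item[(i)] The solutions that are identifying, settling and exponentially regulated form a null set.
\item[(ii)] If $\xi^*\in E$ is Lyapunov stable and $\omega>0$, then in some neighbourhood of $\xi^*$ the initial states of the identifying solutions with $x(t)=O(e^{-\omega t})$ form a null set.
\end{enumerate}
\end{thm}

For analytic systems, which include polynomial ones, the obstruction is much stronger.

\begin{thm}\label{thm:analytic}
Let $f,g,\Phi,w,k$ be analytic and let $\theta\notin\Theta_0$. Suppose that the solutions that are both identifying and settling do not form a null set. Then there exist $R,C,\kappa>0$ such that every $\sigma\in KL$ satisfying \eqref{KL} obeys
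\[
\sigma(R,t)\ge C^{-1}(1+t)^{-\kappa}\quad\text{for all }t\ge0 .
\]
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:smooth} assumes no KL estimate and no rate of parameter convergence. The controller may contain any smooth filters and probing generators.
\item[(b)] The set $\Theta_0$ cannot be omitted, since a constant $h$ is correct for one value of $\theta$. The null set need not be empty (see Section~\ref{sec:ex}).
\item[(c)] Theorem~\ref{thm:analytic} bounds the rate that is uniform over a ball of initial states. Individual solutions may be faster.
\end{enumerate}

A designer can try to start inside the null set of Theorem~\ref{thm:smooth}. The next result shows that this does not survive small transient variations of the parameter. Let $\mathcal P$ be the Banach space of continuous functions $\theta:\R_+\to\R^p$ that have a limit $\theta(\infty)$, with the supremum norm.

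\begin{thm}\label{thm:init}
Fix one initial state $\xi(0)$ and a non-empty open set $\mathcal U\subset\mathcal P$. Suppose that for every $\theta(\cdot)\in\mathcal U$ the solution is settling and exponentially regulated, and that $D_\xi F(\xi(\infty),\theta(\infty))$ has no eigenvalue with positive real part. Then $\mathcal U$ contains a function, constant after a finite time, for which $h(\xi(\infty))\ne\theta(\infty)$.
\end{thm}

\section{Designs for the parametric strict feedback form}\label{sec:des}

We now specialize \eqref{plant} to
\begin{equation}\label{psf}
\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1}+\varphi_i(x_1,\dots,x_i)'\theta,\qquad i=1,\dots,n,
\end{equation}
where $x_{n+1}=u$, $f_i(0)=0$, $\varphi_i(0)=0$ and $g_i$ has no zeros. The rows of $\Phi$ are the $\varphi_i'$.

\begin{assumption}\label{as}
There is an integer $q\ge1$ such that, for every $\alpha\in\R^p\setminus\{0\}$, the Taylor polynomial of degree $q$ of $\Phi(x)\alpha$ at $x=0$ is not zero.
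\end{assumption}

For analytic $\Phi$ this says that the columns of $\Phi$ are linearly independent functions. Without that property, different parameters give the same plant.

The design rests on three lemmas. The first is a variant of \cite[Theorem 2]{KAK} with a probing input $d$. We include its short proof because we need the controller to be analytic when the plant is.

\begin{lem}\label{lem:back}
Let $r,\omega>0$. There are smooth functions $k_i(x_1,\dots,x_i,\hat\theta)$, $i=1,\dots,n$, that vanish at $x=0$, and a smooth map $w_n(x,\hat\theta)$ that is $O(|x|^2)$ locally uniformly in $\hat\theta\in\R^p$, with the following property. Put $k_0=0$ and $T_i=x_i-k_{i-1}$. Then \eqref{psf} with
\begin{equation}\label{base}
u=k_n(x,\hat\theta)+d/g_n(x),\qquad \dot{\hat\theta}=w_n(x,\hat\theta)
\end{equation}
satisfies
\begin{align}
\tfrac{d}{dt}\big(\tfrac12|T|^2+\tfrac12|\hat\theta-\theta|^2\big)&\le-\omega|T|^2+T_nd &&\text{for all }\theta\in\R^p,\label{V}\\
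\tfrac{d}{dt}\big(\tfrac12|T|^2\big)&\le-\omega|T|^2+T_nd &&\text{for }|\theta|\le\sqrt r.\label{U}
\end{align}
All these maps are analytic if the plant is.
\end{lem}

The second lemma selects the probing frequencies $\Omega_j:=(2q+1)^{j-1}$, $j=1,\dots,n$.

\begin{lem}\label{lem:curve}
Let $(A,e_n)$ be controllable, $\lambda\ge0$, $A+\lambda I$ Hurwitz and $c_1,\dots,c_n\in\C\setminus\{0\}$. Let $X_*$ be the periodic solution of
\begin{equation}\label{per}
\dot X=(A+\lambda I)X+e_n\sum_{j=1}^n\re\big(c_je^{\ii\Omega_jt}\big).
\end{equation}
Then no non-zero polynomial of degree at most $q$ vanishes on $\{e^{-\lambda t}X_*(t):0\le t\le2\pi\}$.
\end{lem}

The third lemma computes the ratio of two vanishing signals with bounded states and without division.

\begin{lem}\label{lem:amp}
Let $\rho,a:\R_+\to\R$ and $b:\R_+\to\R^p$ be continuous and bounded, and put $S(t)=\int_0^t\rho$. Suppose that $a(t)>0$ for large $t$, that $b(t)/a(t)\to\theta$ with $|\theta|\le\sqrt r$, and that
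\begin{equation}\label{pump}
\sup_{t\ge0}S(t)=+\infty,\qquad \int_0^\infty e^{-S(t)}a(t)\,dt=+\infty .
\end{equation}
Let $R=\sqrt r+1$, $v=(v_0,\dots,v_p)$ and
\begin{equation}\label{amp}
\dot v=(\rho-|v|^2)v+(a,b),\qquad
\dot\phi_j=v_0(v_j-Rv_0\sin\phi_j)\cos\phi_j,\qquad h_j=R\sin\phi_j,
\end{equation}
for $j=1,\dots,p$. If $\cos\phi_j(0)\ne0$ for all $j$, then $\phi$ converges and $h\to\theta$, whatever $v(0)$ is. If $\rho,a,b\to0$, then also $v\to0$.
\end{lem}

\textbf{Remark on Lemma~\ref{lem:amp}:} Long periods with $\rho<0$ erase the initial state until the small input dominates $v$. Long periods with $\rho>0$ then magnify $v$ until it can drive the estimate. This is the mechanism of Perron's irregular linear systems \cite{Pe}. Pumping and damping were used to generate regressors in \cite{BYOA}, with prescribed initial conditions.

\begin{thm}\label{thm:design}
Let \eqref{psf} satisfy Assumption~\ref{as}, let $r>0$, and let $\ell$ be one of the following rates:
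\begin{enumerate}
\item[(A)] $\ell(t)=(1+t)^{-\kappa}$, with $\kappa$ a positive integer;
\item[(B)] any continuous positive function that decreases to $0$ and satisfies $t^{-1}\ln\ell(t)\to0$;
\item[(C)] $\ell(t)=e^{-\lambda t}$, with $\lambda>0$.
\end{enumerate}
There exist a controller \eqref{ctrl} with smooth $h$, a closed null set $Z\subset\R^m$ and a continuous non-decreasing function $\Gamma>0$ such that:
\begin{enumerate}
\item[(i)] for every $\theta\in\R^p$, the solutions from any bounded set are uniformly bounded, and $x(t)\to0$;
\item[(ii)] for $|\theta|\le\sqrt r$, every solution satisfies $|x(t)|\le\Gamma(|\xi(0)|)\,|\xi(0)|\,\ell(t)$ for all $t\ge0$;
\item[(iii)] for $|\theta|\le\sqrt r$, every solution with $z(0)\notin Z$ is identifying, and in cases (A) and (B) it is also settling.
\end{enumerate}
In cases (A) and (C) the controller is analytic if the plant is.
\end{thm}

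A ball is uncountable, so Theorems~\ref{thm:smooth}, \ref{thm:analytic} and \ref{thm:design} give an exact description of the attainable rates.

\begin{cor}\label{cor}
Let \eqref{psf} be analytic and satisfy Assumption~\ref{as}, and let $r>0$. Let $\ell$ be continuous, positive and decreasing to $0$, and suppose that $t^{-1}\ln\ell(t)$ has a limit in $[-\infty,0]$. Say that a controller attains $\ell$ if, for every $|\theta|\le\sqrt r$, almost every solution is identifying and settling, and \eqref{KL} holds with $\sigma(R,t)=O(\ell(t))$ for each $R$. Then $\ell$ is attained by
\begin{enumerate}
\item[(i)] a smooth controller if and only if $\ln(1/\ell(t))=o(t)$;
\item[(ii)] an analytic controller if and only if $\ln(1/\ell(t))=O(\ln t)$.
\end{enumerate}
\end{cor}

\textbf{Remarks:}
\begin{enumerate}
\item[(a)] The set $Z$ is explicit, and its complement is invariant whatever the plant does. Identification therefore survives finitely many parameter jumps without a reset, provided that the last value lies in the ball.
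\item[(b)] Outside the ball we claim only property (i) of Theorem~\ref{thm:design}. We do not claim Lyapunov stability of the full closed loop or robustness of the estimate to persistent noise. The probing moves the plant even when $x(0)=0$.
\end{enumerate}

\section{Examples}\label{sec:ex}

Consider first $\dot x=\theta x+u$, where $\theta<K$, with the polynomial controller
\[
u=-Kx,\qquad \dot z_1=x^2,\qquad \dot z_2=0,\qquad
\dot z_3=z_1\big(\tfrac12x^2-z_2+(K-z_3)z_1\big),\qquad h=z_3 .
\]
Regulation is exponential and $z_1(\infty)=z_1(0)+x(0)^2/(2(K-\theta))$. When this number is not zero, $h\to K-z_2/z_1(\infty)$. The limit equals $\theta$ exactly on the hypersurface
\[
z_2(0)=(K-\theta)z_1(0)+\tfrac12x(0)^2 .
\]
The initialization $z_1(0)=0$, $z_2(0)=x(0)^2/2$ lies on this hypersurface for every $\theta$. This is how an estimator based on an initial transient can operate inside the null set of Theorem~\ref{thm:smooth}.

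Consider next the Moore--Greitzer model treated in \cite{KAK}:
\[
\dot x_1=\theta_1x_1^2+\theta_2x_1^3+x_2,\qquad \dot x_2=u .
\]
In the simulations of \cite{KAK}, a polynomial controller leaves the estimates at wrong values. Assumption~\ref{as} holds with $q=3$, so Corollary~\ref{cor} applies. Any polynomial redesign that settles and identifies from almost every initial state, for all $\theta$ in the ball, must give up the exponential KL estimate for one that is at best polynomial. Every power $t^{-\kappa}$ is reached by the analytic design of Theorem~\ref{thm:design}, whose probing signal is here
\[
d=\Big(\frac{|\zeta|^2}{1+|\zeta|^2}\Big)^{\kappa}\re(\zeta_1+\zeta_2),\qquad
\dot\zeta_1=\big(\ii-\tfrac12|\zeta|^2\big)\zeta_1,\qquad
\dot\zeta_2=\big(7\ii-\tfrac12|\zeta|^2\big)\zeta_2 .
\]
The dimension of the controller does not depend on $\kappa$.

\section{Proofs}\label{sec:pf}

\subsection{Proof of Lemma~\ref{lem:phase}}

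Apply (F2) to $F(\cdot,\theta^*)$ with $C^3$ coordinates. Since $F(\xi,\theta)-F(\xi,\theta^*)=(\Phi(x)(\theta-\theta^*),0)$, the closed loop becomes a $C^2$ system
\begin{equation}\label{red}
\dot c=G(c)+O(|x|),\qquad \dot s=B(c,s)s+O(|x|).
\end{equation}
After linear changes of $s$ and $c$, there is $\mu\in(0,\delta]$ with $v'B(0,0)v\le-2\mu|v|^2$ and $|v'DG(0)v|\le\mu|v|^2/10$. Cut off the nonlinear part of $G$ outside a small ball, so that $|DG-DG(0)|\le\mu/10$ and $D^2G$ is bounded on $\R^{n_c}$. The flow $\psi_t$ of $G$ then satisfies
\begin{equation}\label{flow}
e^{-\delta|t|}|v|\le|D\psi_t\,v|\le e^{\delta|t|}|v|,\qquad |D^2\psi_t|\le Ce^{2\delta|t|}.
\end{equation}
Choose small balls $U_1$ about $\xi^*$ and $W_1$ about $\theta^*$. We require that on them the cut-off is inactive, $s'B(c,s)s\le-\mu|s|^2$, and the state Jacobian of \eqref{red} is within $\mu/10$ of its value at $(\xi^*,\theta^*)$. Let $U,W$ be the concentric balls of half the radii, and define
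\[
\Pi_t(\pi)=\psi_{-t}(c(t)).
\]

While $(\xi(t),\theta(t))$ stays in $U_1\times W_1$, the variational equations bound the first and second derivatives of $\xi(t)$ with respect to the datum by $Ce^{\delta t}$ and $Ce^{2\delta t}$. In particular, a datum within $C^{-1}e^{-\delta j}$ of an admissible one stays in $U_1\times W_1$ up to time $j+1$. The chain rule and \eqref{flow} give (a).

For an admissible datum,
\[
\Big|\frac{d}{dt}\Pi_t\Big|=\big|D\psi_{-t}(c)\,(\dot c-G(c))\big|\le Ce^{(\delta-\omega)t}=Ce^{-19\delta t},
\]
which gives (b). It also gives $|c(t)-\psi_t(\Pi)|\le e^{\delta t}|\Pi_t-\Pi|\to0$. Moreover $s(t)\to0$ by \eqref{red}. Since $h$ is uniformly continuous on $\overline U$, (d) follows.

Finally, let $(v_c,v_s)\ne0$ solve the variational equation. In the cone $|v_s|\le|v_c|$ we have $\frac{d}{dt}|v_c|\ge-\mu|v_c|$, and on its boundary $\frac{d}{dt}|v_s|<-\mu|v_s|$. Hence the cone is invariant, and $v_s(0)=0$ implies $|v_c(j)|\ge e^{-\delta j}|v_c(0)|$. Together with \eqref{flow}, this gives (c). \done

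\subsection{Proof of Theorem~\ref{thm:smooth}}

We first prove a local statement and then use a covering argument.

\textsl{1st part:} Fix $\xi^*\in E$, $\theta^*$ and $\omega$. For constant $\theta\in W$, let $S_\theta$ be the Borel set of initial states that are admissible and give identifying solutions. We claim that, for suitable $U$ and $W$, the set $S_\theta$ is null for all but countably many $\theta\in W$.

Suppose that $D_\xi F(\xi^*,\theta^*)$ has an eigenvalue with positive real part. Apply (F1) to the system augmented by $\dot\theta=0$. For small $U$ and $W$, and each $\theta\in W$, the states whose orbits stay in $U$ lie on a $C^1$ graph of positive codimension. Hence every $S_\theta$ is null.

Otherwise take $U,W$ from Lemma~\ref{lem:phase}. By (d), the sets $\Pi(S_\theta\times\{\theta\})\subset\R^{n_c}$ are pairwise disjoint. If $n_c=0$, at most one is non-empty. If $n_c\ge1$, it suffices to show that this set contains a compact set of positive measure whenever $S_\theta$ is not null.

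By Fubini's theorem there are $s_0$ and a compact $K\subset\R^{n_c}$ of positive measure with $K\times\{s_0\}\subset S_\theta$. Regard $\Pi$, $\Pi_j$ and $\Delta_j=\Pi_{j+1}-\Pi_j$ as functions of the initial value $c$ alone. Let $c_0\in K$ be a density point of $K$ and put $\epsilon_j=e^{-10\delta j}$. For large $j$, the set $K$ fills at least half of the ball $|c-c_0|\le\epsilon_j$. At these points Taylor's formula, (a) and (b) give
\[
|D\Delta_j(c_0)(c-c_0)|\le C\big(e^{-19\delta j}+e^{4\delta j}\epsilon_j^2\big)\le Ce^{-6\delta j}\epsilon_j .
\]
A slab that contains half of a ball has width at least a fixed multiple of the radius. Therefore $|D\Delta_j(c_0)|\le Ce^{-6\delta j}$. It follows that, for large $j$,
\[
|\Delta_j(c)-\Delta_j(c_0)|\le Ce^{-6\delta j}|c-c_0|\quad\text{for all }c\in K .
\]
Indeed, this follows from Taylor's formula when $|c-c_0|\le\epsilon_j$ and from (b) otherwise. Write $\Pi=\Pi_J+\sum_{j\ge J}\Delta_j$ and use (c). For large $J$ we obtain
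\begin{equation}\label{colip}
\liminf_{c\to c_0,\ c\in K}\frac{|\Pi(c)-\Pi(c_0)|}{|c-c_0|}\ge C^{-1}e^{-2\delta J}-Ce^{-6\delta J}>0 .
\end{equation}
By (b), $\Pi$ is continuous on $K$. Hence the sets
\[
K_l=\{c_0\in K:\ |\Pi(c)-\Pi(c_0)|\ge|c-c_0|/l\ \text{ for all }c\in K\text{ with }|c-c_0|<1/l\}
\]
are closed, and by \eqref{colip} they cover almost all of $K$. Some $K_l$ contains a compact set $\tilde K$ of positive measure and diameter less than $1/l$. On $\tilde K$ the map $\Pi$ has a Lipschitz inverse. Thus the compact set $\Pi(\tilde K)$ has positive measure, which proves the claim.

\textsl{2nd part:} For each $\omega=1/l$, $l=1,2,\dots$, cover $E\times\R^p$ by countably many of the sets $U\times W$ just obtained. Let $\Theta_0$ be the union of all the exceptional parameter values, and let $\theta\notin\Theta_0$.

A solution as in (i) converges to a point of $E$. Hence at some integer time it lies in one of the countably many null sets $S_\theta$. The time-$j$ map of the flow is a diffeomorphism between open sets, so preimages of null sets are null. This proves (i).

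For (ii), take $1/l<\omega$ and a member $U\times W$ of the corresponding cover that contains $(\xi^*,\theta)$. By Lyapunov stability, the solutions starting near $\xi^*$ stay in $U$, and the same argument applies. \done

\subsection{Proof of Theorem~\ref{thm:analytic}}

By (F1) and a countable covering, the solutions that converge to an equilibrium having an eigenvalue with positive real part form a null set. Together with Theorem~\ref{thm:smooth}, this yields a solution that is not exponentially regulated and converges to some $\xi^*\in E$ at which $A=D_\xi F(\xi^*,\theta)$ has no eigenvalue with positive real part. Put $R=|\xi^*|+1$, and then translate $\xi^*$ to $0$.

Let $\mathcal O$ be the ring of convergent power series in $\xi$ with complex coefficients. It is a Noetherian local ring \cite{GR}, and we denote its maximal ideal by $\mathfrak m$. Let $L$ be the derivative along $F(\cdot,\theta)$, and let $\mathcal I\subset\mathfrak m$ be the ideal generated by all $L^jx_i$ with $j\ge0$, $1\le i\le n$. The operator $L$ preserves $\mathcal I$, $\mathfrak m\mathcal I$ and every power of $\mathfrak m$.

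Choose $Y=(Y_1,Y_2,\dots)'$ with finitely many entries in $\mathcal I$ whose classes form a basis of $\mathcal I/\mathfrak m\mathcal I$. By Nakayama's lemma \cite{AM} the entries generate $\mathcal I$. Hence $LY=Q(\xi)Y$ and $|x|\le C|Y|$ near $0$, where $Q(0)$ has the same spectrum as $L$ on $\mathcal I/\mathfrak m\mathcal I$. If $Q(0)$ were Hurwitz, every solution converging to $0$ would be exponentially regulated. So $L$ has an eigenvalue $\lambda$ on $\mathcal I/\mathfrak m\mathcal I$ with $\re\lambda\ge0$.

By the Artin--Rees lemma \cite{AM}, $\mathcal I\cap\mathfrak m^l\subset\mathfrak m\mathcal I$ for some $l$. Thus $\mathcal I/\mathfrak m\mathcal I$ is a quotient of the finite-dimensional space $\mathcal I/(\mathcal I\cap\mathfrak m^l)$, and $\lambda$ is an eigenvalue of $L$ on the latter. In other words, there exists
\[
y\in\mathcal I\setminus\mathfrak m^l\quad\text{with}\quad Ly-\lambda y\in\mathfrak m^l .
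\]
Let $P$ be the lowest non-zero homogeneous part of $y$, of degree $\nu$ with $1\le\nu<l$. Comparing terms of degree $\nu$ gives $\nabla P(\xi)A\xi=\lambda P(\xi)$. Hence $P(e^{At}v)=e^{\lambda t}P(v)$ for all $v$. Fix a real unit vector $v$ with $P(v)\ne0$.

Given a large $t$, let $\epsilon=t^{-(\nu+2)N-1}$ and $\xi(0)=\epsilon v$. For $0\le\tau\le t+1$ we have $|e^{A\tau}|\le Ct^{N-1}$. Since $\epsilon t^{2N}\to0$, variation of constants and a continuity argument give, on this interval,
\[
|\xi(\tau)|\le C\epsilon t^N,\qquad |\xi(\tau)-\epsilon e^{A\tau}v|\le C\epsilon^2t^{3N}.
\]
Since $|e^{\lambda t}|\ge1$, we obtain
\[
|y(\xi(t))|\ge\epsilon^\nu|P(v)|-C\epsilon^{\nu+1}t^{(\nu+2)N}\ge\tfrac12|P(v)|\,\epsilon^\nu .
\]
Now $y$ is a finite combination of the $L^jx_i$ with coefficients bounded near $0$. So $|x^{(j)}(t)|\ge C^{-1}\epsilon^\nu$ for some $j$ in a fixed finite range. Each derivative of $x$ is bounded on $[t,t+1]$ independently of $t$. Therefore \eqref{LK} gives
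\[
\sigma(R,t)\ge\max_{[t,t+1]}|x|\ge C^{-1}\epsilon^{2\nu}.
\]
This proves the assertion for large $t$, with $\kappa=2\nu((\nu+2)N+1)$. Monotonicity of $\sigma(R,\cdot)$ extends it to all $t$. \done

\subsection{Proof of Theorem~\ref{thm:init}}

For each $\omega=1/l$, cover the pairs $(\xi^*,\theta^*)$ to which Lemma~\ref{lem:phase} applies by countably many open sets $U_0\times W_0$, each with closure inside a set $U\times W$ given by that lemma. For each of them and each integer $t_1\ge0$, consider the functions $\theta(\cdot)\in\mathcal U$ for which
\[
(\xi(t),\theta(t))\in\overline{U_0}\times\overline{W_0},\qquad |x(t)|\le e^{-\omega(t-t_1)}\qquad\text{for all }t\ge t_1 .
\]
These countably many sets are closed in $\mathcal U$ and cover it. By Baire's theorem, one of them contains an open ball $\mathcal V$.

On $\mathcal V$ the datum $(\xi(t_1),\theta(t_1+\cdot))$ is admissible. After shrinking $\mathcal V$, it is a $C^2$ function of $\theta(\cdot)$ with bounded first and second derivatives. Regard $\Pi_j$ and $\Pi$ as functions on $\mathcal V$. Taylor's formula with increments of size $e^{-10\delta j}$, together with (a) and (b), gives $|D\Pi_{j+1}-D\Pi_j|\le Ce^{-6\delta j}$ on a smaller ball, which we again call $\mathcal V$. Thus $\Pi$ is $C^1$ and $D\Pi_j\to D\Pi$ in operator norm.

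Let $\chi_l$ be continuous, with values in $[0,1]$, equal to $1$ on $[0,l]$ and to $0$ on $[l+1,\infty)$. The map $\Pi_j$ depends only on the restriction of $\theta(\cdot)$ to $[0,t_1+j]$. Hence $D\Pi(\chi_l\alpha)\to D\Pi\,\alpha$ for every $\alpha\in\mathcal P$. Subspaces of $\R^{n_c}$ are closed, so the whole range of $D\Pi$ is attained on compactly supported variations.

The rank of $D\Pi$ is maximal on a non-empty open subset of $\mathcal V$, and this subset contains an eventually constant function $\bar\theta$. Choose a finite-dimensional space $\mathcal A$ of compactly supported functions that $D\Pi(\bar\theta)$ maps isomorphically onto its range. By the constant rank theorem, every value that $\Pi$ takes near $\bar\theta$ is also taken on $(\bar\theta+\mathcal A)\cap\mathcal V$. In particular, for a small constant vector $\vartheta\ne0$ there is $\alpha\in\mathcal A$ with
\[
\Pi(\bar\theta+\vartheta)=\Pi(\bar\theta+\alpha).
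\]
These two functions are eventually constant and have different limits. By (d) they produce the same limiting estimate, which is therefore wrong for one of them. \done

\subsection{Proof of Lemma~\ref{lem:back}}

We use induction on the number of equations, with the $\hat\theta$-dependent damping introduced in \cite{KAK}. Suppose that \eqref{V} and \eqref{U} hold, with $d=0$ and rate $\omega+1$, for the first $i-1$ equations under $x_i=k_{i-1}$ and the update law $w_{i-1}$. For $i=1$ all these objects are zero. Put
\[
\psi=\varphi_i-\sum_{l<i}\frac{\partial k_{i-1}}{\partial x_l}\varphi_l,\qquad w_i=w_{i-1}+T_i\psi,\qquad T=(T_1,\dots,T_i)' .
\]
The derivative of $\frac12|T|^2$ equals the corresponding expression of the previous step plus
\[
T_i\big(g_ix_{i+1}+\Lambda+\psi'(\theta-\hat\theta)\big),
\]
where $\Lambda(x_1,\dots,x_i,\hat\theta)$ does not depend on $\theta$ and vanishes at $x=0$. For fixed $\hat\theta$, the map $T$ is a triangular change of coordinates, and $\psi=0$ at $T=0$. Hadamard's integral formula gives $\psi=HT$ with a matrix $H$ that is smooth, and analytic if the plant is. Define
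\[
k_i=-g_i^{-1}\Big(\Lambda+\big(\omega+1+\tfrac12(r+|\hat\theta|^2)|H|^2\big)T_i\Big),
\]
and let $x_{i+1}=k_i+d/g_i$. In \eqref{V}, the term $T_i\psi'(\theta-\hat\theta)$ is cancelled by the new part of the update law. In \eqref{U}, it is at most $|T|^2+\frac12(r+|\hat\theta|^2)|H|^2T_i^2$. Both inequalities follow with rate $\omega$. \done

\subsection{Proof of Lemma~\ref{lem:curve}}

We have $X_*(t)=\sum_j\re(X_je^{\ii\Omega_jt})$, where $X_j=c_j((\ii\Omega_j-\lambda)I-A)^{-1}e_n$. The $X_j$ are linearly independent over $\C$. Indeed, if a row vector $\alpha$ annihilates them, then the polynomial $\alpha\operatorname{adj}(sI-A)e_n$ has degree less than $n$ and has $n$ distinct zeros. It vanishes identically, and controllability gives $\alpha=0$.

Let $P$ have degree at most $q$ and vanish on the curve. By analyticity $P(e^{-\lambda t}X_*(t))=0$ for all real $t$. If $\lambda>0$, replacing $t$ by $t+2\pi l$ shows that the polynomial $s\mapsto P(sX_*(t))$ has infinitely many zeros. So in all cases $P(X_*(t))\equiv0$.

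Define $\Xi(\tau)=\sum_j\re(X_je^{\ii\tau_j})$ for $\tau\in\R^n$. Then $P\circ\Xi$ is a trigonometric polynomial with frequency vectors $l\in\{-q,\dots,q\}^n$. The integers $\sum_jl_j\Omega_j$ are distinct for distinct $l$, so $P(X_*)\equiv0$ implies $P\circ\Xi\equiv0$. The Fourier coefficient of $\det D\Xi$ at $(1,\dots,1)$ is $(\ii/2)^n\det[X_1,\dots,X_n]\ne0$. Hence the image of $\Xi$ has an interior point, and $P=0$. \done

\subsection{Proof of Lemma~\ref{lem:amp}}

The cubic term keeps $v$ bounded, and it forces $v\to0$ if $\rho,a,b\to0$. With $K(t)=S(t)-\int_0^t|v|^2$ we have
\[
e^{-K(t)}v(t)=v(0)+\int_0^te^{-K}(a,b)\,d\tau .
\]
Since $K\le S$, condition \eqref{pump} gives $e^{-K}v_0\to+\infty$. By l'H\^opital's rule, $v_j/v_0\to\theta_j$. If $\int_0^\infty|v|^2$ were finite, then $\sup K=+\infty$ and $v_0$ would be unbounded. So this integral diverges. As $|v|\le Cv_0$ for large $t$, we get $\int_0^\infty v_0^2=+\infty$.

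Each $\phi_j$ stays strictly between two consecutive zeros of the cosine. Thus $|h_j|<R$ and, for large $t$,
\[
\dot h_j=R^{-1}(R^2-h_j^2)\,v_0^2\,(v_j/v_0-h_j).
\]
Eventually $|v_j/v_0|\le R-\frac12$, and from then on $|h_j|$ stays bounded away from $R$. The gain in this equation therefore has a divergent integral, and $h_j\to\theta_j$. The sine is strictly monotone on the interval containing $\phi_j$, so $\phi_j$ converges. \done

\subsection{Proof of Theorem~\ref{thm:design}}

The proof has four parts: the controller, the regulation estimates, the excitation, and the verification of \eqref{pump}. In cases (A) and (B) we set $\lambda=0$.

\textsl{1st part: the controller.} We need a smooth non-decreasing function $\beta\ge0$ with $e^{-\beta}\le\ell$, $\dot\beta$ bounded and $\dot\beta\to\lambda$. In case (A) take $\beta=\kappa\ln(1+t)$, and in case (C) take $\beta=\lambda t$. In case (B) put
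\[
\beta_1(t)=\inf_{j\ge1}\Big(\frac tj+\sup_{s\ge0}\big(\sqrt s+|\ln\ell(s)|-s/j\big)\Big).
\]
This function is concave, non-decreasing, $1$-Lipschitz and $o(t)$, and it dominates $\sqrt t+|\ln\ell(t)|$. Let $\beta(t)$ be the average of $\beta_1(t+\cdot)$ against a smooth probability density supported in $(0,1)$. Then $\beta$ has the required properties, $\beta\ge\sqrt t$, and all its derivatives of positive order are bounded.

Use \eqref{base} with $\omega=1+\sup\dot\beta$. The probing signal is generated by $\zeta\in\C^n$:
\begin{align*}
\text{(A), (B):}\quad&\dot\zeta_j=\big(\ii\Omega_j-\tfrac12|\zeta|^2\big)\zeta_j, & d&=e^{-\beta(1/|\zeta|^2)}\textstyle\sum_j\re\zeta_j,\\
\text{(C):}\quad&\dot\zeta_j=(\ii\Omega_j-\lambda)\zeta_j, & d&=\textstyle\sum_j\re\zeta_j .
\end{align*}
The factor $e^{-\beta(1/|\zeta|^2)}$ is defined to be $0$ at $\zeta=0$. It is analytic in case (A), and smooth and flat at $0$ in case (B).

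Next, with $\nu=12pq\lambda+1$, we use Kreisselmeier's filters \cite{Kre} and the mixing step of \cite{ABOP}:
\begin{gather*}
\dot\chi=\nu(x-\chi)+f(x)+g(x)u,\qquad \dot\Psi=-\nu\Psi+\Phi(x),\\
\dot M=-\nu M+\Psi'\Psi,\qquad \dot y=-\nu y+\Psi'(x-\chi),\qquad a=\det M,\qquad b=\operatorname{adj}(M)y .
\end{gather*}
Their initial values are arbitrary. The estimate $h$ is given by \eqref{amp}, where $\rho$ is generated by $\eta\in\C$ and, in case (C), an extra state $\varsigma\in\R$:
\begin{align*}
\text{(A), (B):}\quad&\dot\eta=(\ii-1)|\eta|^4\gamma(|\eta|^2)\eta, & \rho&=\re\eta,\\
\text{(C):}\quad&\dot\eta=(1-|\eta|^2+\ii\varsigma^2)\eta,\quad\dot\varsigma=-\varsigma^3/2, & \rho&=\nu\re\eta .
\end{align*}
In case (A), $\gamma\equiv1$. In case (B), choose $t_j\ge1$ such that $\beta(t)\le e^{-2j}t$ for $t\ge t_j$. Then take $\gamma$ smooth, non-decreasing and positive on $(0,\infty)$, with $\gamma(e^{-2j})\le1/t_j$ for all $j\ge1$. A series of smooth step functions with sufficiently small coefficients has these properties.

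Let $Z$ be the set where one of $\zeta_j$, $\eta$, $\cos\phi_j$ or, in case (C), $\varsigma$ vanishes. It is closed and null.

\textsl{2nd part: regulation.} If $\zeta(0)=0$ then $d\equiv0$. Otherwise
\[
d(t)=\varepsilon(t)\sum_j\re(c_je^{\ii\Omega_jt}),\qquad c_j=\zeta_j(0)/|\zeta(0)| .
\]
In cases (A) and (B), $\varepsilon(t)=(t+t_0)^{-1/2}e^{-\beta(t+t_0)}$ with $t_0=|\zeta(0)|^{-2}$. In case (C), $\varepsilon(t)=|\zeta(0)|e^{-\lambda t}$. In all cases $\varepsilon$ decreases, and
\[
|d|\le\sqrt n\,\varepsilon\le\sqrt n\,|\zeta(0)|e^{-\beta},\qquad e^{-\beta}\in L^2(\R_+),\qquad \dot\varepsilon/\varepsilon\to-\lambda .
\]
The right-hand side of \eqref{V} is at most $-\frac\omega2|T|^2+\frac1{2\omega}d^2$. Hence $T$, $\hat\theta$ and $x$ are bounded, uniformly for bounded $\xi(0)$ and $\theta$, and $T\in L^2$. On bounded sets $|T|$ and $|x|$ are comparable, so $x\in L^2$. Barbalat's lemma gives $x\to0$, and $w_n=O(|x|^2)$ shows that $\hat\theta$ has a limit $\hat\theta_\infty$. Uniform bounds for the remaining states follow directly from their equations. This proves (i).

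From now on let $|\theta|\le\sqrt r$. By \eqref{U},
\begin{equation}\label{conv}
|T(t)|\le e^{-\omega t}|T(0)|+\sqrt n\int_0^te^{-\omega(t-s)}\varepsilon(s)\,ds .
\end{equation}
Since $\beta(t)-\beta(s)\le(\omega-1)(t-s)$, the right-hand side is at most $(e^{\beta(0)}|T(0)|+\sqrt n|\zeta(0)|)e^{-\beta(t)}$. This proves (ii).

\textsl{3rd part: excitation.} Let $z(0)\notin Z$. Constants may now depend on the solution. By \eqref{conv} and $\dot\varepsilon/\varepsilon\to-\lambda>-\omega$, the function $X=x/\varepsilon$ is bounded.

Let $A$ be the $x$-Jacobian of the plant under $u=k_n(x,\hat\theta_\infty)$ at $x=0$. It is lower Hessenberg with superdiagonal entries $g_i(0)\ne0$, so $(A,e_n)$ is controllable. The quadratic terms of \eqref{U} with $d=0$ give $x'D'DAx\le-\omega|Dx|^2$, where $D=\partial_xT(0,\hat\theta_\infty)$ is invertible. So $A+\lambda I$ is Hurwitz. The function $X$ satisfies \eqref{per} up to a term that tends to $0$, and therefore $X-X_*\to0$. With $\varepsilon_l=\varepsilon(2\pi l)$ we get
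\[
Y_l(s):=x(2\pi l+s)/\varepsilon_l\ \longrightarrow\ e^{-\lambda s}X_*(s)\quad\text{uniformly on }[0,2\pi].
\]
Let $\|P\|$ denote the norm of the coefficient vector of a polynomial $P$. Lemma~\ref{lem:curve} and compactness show that $\max_s|P(Y_l(s))|\ge C^{-1}\|P\|$ for all large $l$ and all $P$ of degree at most $q$.

For a unit vector $\alpha\in\R^p$, apply this to the components of the Taylor polynomial of degree $q$ of $Y\mapsto\Phi(\varepsilon_lY)\alpha$. By Assumption~\ref{as} its norm is at least $C^{-1}\varepsilon_l^q$, and the remainder is $O(\varepsilon_l^{q+1})$. Thus on $J_l=[2\pi l,2\pi(l+1)]$, for large $l$ and uniformly in $\alpha$,
\[
\max_{J_l}|\Phi(x)\alpha|\ge C^{-1}\varepsilon_l^q .
\]
Now $\Phi(x)\alpha=\dot\Psi\alpha+\nu\Psi\alpha$, and $\Psi,\dot\Psi,\ddot\Psi$ are bounded. By \eqref{LK}, $\max_{J_l}|\Psi\alpha|\ge C^{-1}\varepsilon_l^{2q}$. Since $\Psi$ is Lipschitz in time, $\int_{J_l}|\Psi\alpha|^2\ge C^{-1}\varepsilon_l^{6q}$. Using the last complete interval $J_l$ before $t$, we obtain $M(t)-e^{-\nu t}M(0)\ge C^{-1}\varepsilon(t)^{6q}I$ for large $t$.

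The filter equations give $x-\chi-\Psi\theta=O(e^{-\nu t})$, and then $y-M\theta=O((1+t)e^{-\nu t})$. By the choice of $\nu$, we have $(1+t)e^{-\nu t}=o(\varepsilon^{6pq})$. Since $b-a\theta=\operatorname{adj}(M)(y-M\theta)$, we conclude that
\begin{equation}\label{ab}
a(t)\ge C^{-1}\varepsilon(t)^{6pq}\ \text{ for large }t,\qquad b(t)/a(t)\to\theta .
\end{equation}

\textsl{4th part: condition \eqref{pump}.} It suffices to prove that
\begin{equation}\label{osc}
\sup S=+\infty,\qquad S(t)\le6pq\ln\varepsilon(t)\ \text{ for arbitrarily large }t .
\end{equation}
Indeed, $S$ and $\ln\varepsilon$ have bounded derivatives. So \eqref{ab} and \eqref{osc} give $e^{-S}a\ge C^{-1}$ on infinitely many disjoint unit intervals.

In case (C), $\varsigma^2=1/(t+t_*)$ for some $t_*>0$, and $|\eta|\to1$ exponentially. Integration gives, for some constant $\tau_*$,
\[
S(t)=\frac{\nu}{\sqrt2}\,(t+t_*)\cos\big(\ln(t+t_*)+\tau_*\big)+O(1).
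\]
Since $\nu/\sqrt2>6pq\lambda$, \eqref{osc} follows.

In cases (A) and (B), let $\tau=-\ln|\eta|$. Then $\dot\tau=e^{-4\tau}\gamma(e^{-2\tau})$, $\tau\to\infty$, and $\arg\eta-\tau$ is constant. The function $\mu(\tau)=e^{3\tau}/\gamma(e^{-2\tau})$ satisfies $\mu(\tau-s)\le e^{-3s}\mu(\tau)$ for $s\ge0$, and
\[
dt=e^\tau\mu(\tau)\,d\tau,\qquad dS=\mu(\tau)\cos(\arg\eta)\,d\tau .
\]
There are arbitrarily large times at which $\eta=\pm|\eta|$, for either sign. At such a time put $\bar\mu=\int_0^1\mu(\tau-s)\,ds$. Summing geometric series gives
\[
\pm S(t)=\int_0^{\tau-\tau(0)}\mu(\tau-s)\cos s\,ds\ge\Big(\cos1-\frac1{e^3-1}\Big)\bar\mu,\qquad
t\le\frac{e^3}{e^3-1}\,e^\tau\bar\mu .
\]
Hence $\pm S(t)\ge\frac25\,t|\eta(t)|$. Since $\ln(1/\varepsilon)=O(\beta)$ and $\beta\to\infty$, \eqref{osc} follows once we know that $t|\eta(t)|/\beta(t)\to\infty$.

In case (A) this holds because $|\eta|^{-4}=|\eta(0)|^{-4}+4t$. In case (B), $\tau$ needs time at least $t_j$ to pass from $j$ to $j+1$. Thus, for large $j$, $\tau(t)\in[j+1,j+2]$ implies $t\ge t_j$ and $t|\eta(t)|/\beta(t)\ge e^{j-2}$.

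Lemma~\ref{lem:amp} now shows that $\phi$ converges and $h\to\theta$. In cases (A) and (B), the states $x,\zeta,\eta,\chi,\Psi,M,y$ tend to $0$, hence so does $v$, and $\hat\theta$ converges. This proves (iii). \done

\section{Conclusions}

We have determined which KL rates a time-invariant, finite-dimensional controller can combine with parameter convergence from almost every initial state. For analytic strict feedback plants with linearly independent vanishing regressors and parameters in a ball, a controller that settles is limited to polynomial rates if it is analytic and to subexponential rates if it is smooth. All of these rates are attained.

These results complement \cite{Kr} and \cite{KAK}. The former describes where the estimates of specific adaptive stabilizers converge, and the latter makes the decay of the plant state uniform. The bounds proved here show how much of that decay any settling design must give up in order to correct the limit of the estimate. The paper \cite{KAK} suggests delayed measurements as a route to parameter convergence. Case (C) of Theorem~\ref{thm:design} shows that, in the absence of noise and outside a null set of controller states, one slowly turning oscillator serves the same purpose. Our lower bounds do not cover delay, hybrid or nonsmooth controllers, and we do not know the best polynomial rate for polynomial controllers of given dimension and degree.

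\begin{thebibliography}{00}

\bibitem{ABOP} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, ``Performance Enhancement of Parameter Estimators via Dynamic Regressor Extension and Mixing'', \textit{IEEE Transactions on Automatic Control}, 62, 2017, 3546--3550.

\bibitem{AM} M. F. Atiyah and I. G. Macdonald, \emph{Introduction to Commutative Algebra}, Addison-Wesley, 1969.

\bibitem{BYOA} A. Bobtsov, B. Yi, R. Ortega and A. Astolfi, ``Generation of New Exciting Regressors for Consistent On-line Estimation of Unknown Constant Parameters'', arXiv:2104.02210, 2021.

\bibitem{CG} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}, Birkh\"auser, 1991.

\bibitem{Ch} G. Chowdhary, T. Yucelen, M. M\"uhlegg and E. N. Johnson, ``Concurrent Learning Adaptive Control of Linear Systems with Exponentially Convergent Bounds'', \textit{International Journal of Adaptive Control and Signal Processing}, 27, 2013, 280--301.

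\bibitem{GR} R. C. Gunning and H. Rossi, \emph{Analytic Functions of Several Complex Variables}, Prentice-Hall, 1965.

\bibitem{KAK} I. Karafyllis, A. Aslanidis and M. Krstic, ``Adaptive Regulation with Global KL Guarantees'', arXiv:2301.04300, 2023.

\bibitem{KK} I. Karafyllis and M. Krstic, ``Adaptive Certainty-Equivalence Control with Regulation-Triggered Finite-Time Least-Squares Identification'', \textit{IEEE Transactions on Automatic Control}, 63, 2018, 3261--3275.

\bibitem{KKA} I. Karafyllis, M. Krstic and A. Aslanidis, ``On Disturbance-to-State Adaptive Stabilization without Parameter Bound by Nonlinear Feedback of Delayed State and Input'', arXiv:2304.02938, 2023.

\bibitem{Kre} G. Kreisselmeier, ``Adaptive Observers with Exponential Rate of Convergence'', \textit{IEEE Transactions on Automatic Control}, 22, 1977, 2--8.

\bibitem{Kr} M. Krstic, ``Invariant Manifolds and Asymptotic Properties of Adaptive Nonlinear Stabilizers'', \textit{IEEE Transactions on Automatic Control}, 41, 1996, 817--829.

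\bibitem{KKK} M. Krstic, I. Kanellakopoulos and P. Kokotovic, \emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.

\bibitem{ORA} R. Ortega, J. G. Romero and S. Aranovskiy, ``A New Least Squares Parameter Estimator for Nonlinear Regression Equations with Relaxed Excitation Conditions and Forgetting Factor'', arXiv:2205.00099, 2022.

\bibitem{OG} P. Oveissi and A. Goel, ``Asymptotically Vanishing Excitation Without Loss of Parameter Convergence'', arXiv:2610.12353, 2026.

\bibitem{Pe} O. Perron, ``Die Stabilit\"atsfrage bei Differentialgleichungen'', \textit{Mathematische Zeitschrift}, 32, 1930, 703--728.

\bibitem{SSTC} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}, World Scientific, 1998.

\end{thebibliography}
\end{document}
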